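\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\title{Learning Halfspaces with a Margin\\ Is as Hard as Learning a Sigmoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halfspaces can be learned agnostically in any dimension if the learner competes either with $L$-Lipschitz sigmoids or with the error at margin $\mu$. The first guarantee is known to imply the second. We ask whether the second is easier to achieve, and show that it is not. The two problems reduce to each other with a polynomial loss in the accuracy $\epsilon$, and with a polynomial relation between $L$ and $1/\mu$ that does not involve $\epsilon$. We also show that at a fixed margin, even improper learning takes time $(1/\epsilon)^{\tilde\Omega(1/\sqrt\mu)}$. This holds unconditionally for statistical query algorithms, and for all algorithms if continuous LWE is exponentially hard. Running time $f(\mu)\,\mathrm{poly}(1/\epsilon)$ had previously been excluded only for proper learners. The main tool is a feature map, built from towers of number fields, that leaves no example inside a margin of constant width.
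\end{abstract}

\section{Introduction}

Learning a halfspace with the zero-one loss requires a sample that grows with the dimension. There are two standard ways to relax the goal so that the dimension disappears. One can replace the threshold by a Lipschitz transfer function, or one can charge the best halfspace for every example that lies close to its boundary. Shalev-Shwartz, Shamir and Sridharan \cite{SSS10} gave an algorithm for the first relaxation, with a sigmoid, and observed that it also solves the second. In this paper we ask about the converse: \emph{can an algorithm that only guarantees a margin bound be used to learn a sigmoid?}

Let $\X$ be the unit ball of $\R^d$,\footnote{This covers kernels as well. Let $\Pi_i$ project onto the span of the first $i-1$ examples. The vectors $x_i-\Pi_ix_i$ are orthogonal, so for a uniformly random $i\le m$, Bessel's inequality gives $\E\inner{w,x-\Pi_ix}^2\le1/m$. Projecting therefore makes $d$ polynomial in the other parameters, at the price of halving the margin.} and let $\D$ be an unknown distribution over $\X\times\{\pm1\}$. A predictor is a function $h:\X\to[-1,1]$, whose value is the mean of a random label. Its correlation and its expected zero-one error are
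\[
\cor(h)=\E_{(x,y)\sim\D}[y\,h(x)],\qquad \err(h)=\tfrac12\big(1-\cor(h)\big).
\]
In this notation the sigmoid class of \cite{SSS10} and the margin error are
\[
H_{\rm sig}=\{x\mapsto\tanh(2L\inner{w,x}):w\in\X\},\qquad
\err_\mu(w)=\Pr[\,y\inner{w,x}\le\mu\,].
\]
An \emph{$L$-sigmoid learner} receives $\epsilon$ and independent examples from $\D$. With probability at least $2/3$, it returns a predictor whose error is at most $\min_{h\in H_{\rm sig}}\err(h)+\epsilon$. A \emph{$\mu$-margin learner} does the same with the bound $\inf_{w\in\X}\err_\mu(w)+\epsilon$. Learning is improper, so the predictor may have any form. We say that a learner has \emph{exponent} $K\ge1$ if training and prediction take time $O((d/\epsilon)^K)$, where the hidden constant may depend arbitrarily on $L$ or $\mu$. Operations on real numbers have unit cost.

The known exponents are $O(L)$ for the sigmoid \cite{SSS10} and $O(1/\mu)$ for the margin \cite{SSS09}. There are good reasons to hope that the second can be made an absolute constant. The erf transfer function, whose graph is hard to tell from that of the sigmoid, is learnable with an absolute exponent \cite[Appendix C]{SSS10}. So is the margin problem, once its benchmark is multiplied by $1.01$ \cite{DKM19}. Moreover, the benchmark counts every example within the margin as a mistake, while the learner can get half of these right by guessing. A hard distribution must therefore put almost no mass near the optimal hyperplane. The sigmoid problem imposes no such restriction.

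Our main contribution is to show that the two problems are nevertheless equivalent. A margin learner with $\mu=L^{-4-o(1)}$ yields a sigmoid learner, and a sigmoid learner with $L=\pi/\mu$ yields a margin learner. In both directions the exponent changes only by an absolute constant factor. The difficulty is to keep $\mu$ independent of $\epsilon$. Rounding the data to a grid does empty a slab around the hyperplane, but the slab becomes thinner as $\epsilon\to0$. We round to algebraic integers instead. The conjugates of a nonzero algebraic integer have mean square at least one, however large its degree, and this gives a slab of fixed width.

The same construction shows that the exponent of a margin learner must be $\tilde\Omega(1/\sqrt\mu)$, for statistical query algorithms and, under a lattice assumption, for all algorithms. Thus agnostic learning with a margin is not fixed-parameter tractable. Diakonikolas, Kane and Manurangsi \cite{DKM19} proved this for proper learners, assuming the hardness of W[1]. We do not determine the exact exponent, which lies between $\tilde\Omega(1/\sqrt\mu)$ and $O(1/\mu)$. For halfspaces in a fixed dimension $d$, with no margin, our method gives the exponent $\Omega(d/\log d)$, which is optimal up to the logarithm.

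Section~\ref{sec:main} presents the feature map and proves the equivalence. Section~\ref{sec:hard} contains the lower bounds. Earlier work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:disc} discusses what remains open. The number theory is deferred to Appendix~\ref{app:fields}.

\section{Main Results}\label{sec:main}

The plan is to turn correlation with a sigmoid into correlation with an inner product modulo a constant $q$. We then cut each level set of the inner product into pieces that are halfspaces with an empty margin. One of the pieces must correlate with the labels, so a margin learner finds a weak predictor, and boosting does the rest. The accuracy that we must ask of the margin learner is governed by the number of pieces.

Below, $c$ and $C$ denote positive absolute constants, $\ee(t)=e^{2\pi it}$, and $\sgn(0)=1$.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
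\item[(a)] Let $L\ge3$ and $\mu\le c/(L^4\ln^{11}L)$. If there is a $\mu$-margin learner with exponent $K$, then there is an $L$-sigmoid learner with exponent $CK$.
\item[(b)] Let $0<\mu\le1$ and $L=\pi/\mu$. If there is an $L$-sigmoid learner with exponent $K$, then there is a $\mu$-margin learner with exponent $CK$.
\end{enumerate}
\end{theorem}

We begin with the arithmetic ingredient. A number field $F$ of degree $D$ is \emph{totally real} if it has $D$ embeddings $\sigma_1,\dots,\sigma_D$ into $\R$. Write $\Oo_F$ for its ring of integers, $\Tr\beta=\sum_j\sigma_j(\beta)$, and $\|\beta\|_\infty=\max_j|\sigma_j(\beta)|$. For nonzero $\beta\in\Oo_F$ the product $\prod_j\sigma_j(\beta)$ is a nonzero integer. By the AM--GM inequality,
\begin{equation}\label{eq:gap}
\frac1D\sum_{j=1}^D\sigma_j(\beta)^2\ge1 .
\end{equation}
In particular, distinct integers differ by at least one in some embedding, and so
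\begin{equation}\label{eq:count}
\#\{\beta\in\Oo_F:\|\beta\|_\infty\le B\}\le(2B+1)^D .
\end{equation}
The next lemma, proved in Appendix~\ref{app:fields}, encodes a vector of any length as a single algebraic integer with bounded conjugates.

\begin{lemma}\label{lem:lift}
There is an absolute constant $R\ge1$ with the following property. For every power of two $D$ and every prime $p\ge23$, there are a totally real field $F$ of degree $D$ and maps $\ell,\ell':\F_p^D\to\Oo_F$ such that for all $a,b\in\F_p^D$,
\[
\|\ell(a)\|_\infty\le Rp,\qquad \|\ell'(b)\|_\infty\le Rp,\qquad
\Tr\big(\ell(a)\ell'(b)\big)\equiv\inner{a,b}\pmod p .
\]
The field and the two maps can be computed in time $p^{O(D)}$.
\end{lemma}

Given a map $\Psi$ into a unit ball, call a subset $A$ of its domain \emph{$\mu$-separated} if some $w$ of norm at most one satisfies $\inner{w,\Psi(b)}>\mu$ for all $b\in A$ and $\inner{w,\Psi(b)}<-\mu$ for all $b\notin A$. In the following theorem, the margin does not depend on $n$ or $D$.

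\begin{theorem}\label{thm:cells}
Let $q$ be a product of $s$ distinct primes from $[23,P]$. Let $D$ be a power of two, let $n\le rD$ for an integer $r$, and put
\[
B=r(RP)^2,\qquad M=(2B+1)^{sD},\qquad \mu_0=\frac1{17sB^2}.
\]
There is a map $\Psi$ from $\Z_q^n$ to the unit ball of dimension $sD(r+1)^2+1$, computable in time $\mathrm{poly}(M)$, with the following property. For every $a\in\Z_q^n$, the set $\Z_q^n$ can be partitioned into at most $M$ cells, such that $\inner{a,b}\bmod q$ is constant on each cell and each cell is $\mu_0$-separated. The whole set $\Z_q^n$ is also $\mu_0$-separated.
\end{theorem}

\begin{proof}
Pad with zeros so that $n=rD$, and split each vector $b$ into blocks $b^1,\dots,b^r$ of length $D$. For each prime $p\mid q$, take the maps $\ell_p,\ell'_p$ of Lemma~\ref{lem:lift} and apply them to the blocks reduced modulo $p$. Let $\sigma_{p,j}$ be the embeddings of the corresponding field. Fix $a$ and define
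\[
S_p(b)=\sum_{i=1}^r\ell_p(a^i)\,\ell'_p(b^i).
\]
Then $\|S_p(b)\|_\infty\le B$ and $\Tr S_p(b)\equiv\inner{a,b}\pmod p$. The cells are the nonempty sets of the form
\[
A=\{b: S_p(b)=\beta_p\text{ for all }p\mid q\}.
\]
By \eqref{eq:count} there are at most $M$ of them. By the Chinese remainder theorem, $\inner{a,b}\bmod q$ is constant on each.

For such a cell, consider the following vectors in $\R^{r+1}$, all of norm at most one:
\begin{align*}
u_{p,j}&=\tfrac1{\sqrt{2B}}\Big(\sigma_{p,j}(\ell_p(a^1)),\dots,\sigma_{p,j}(\ell_p(a^r)),\,-\sigma_{p,j}(\beta_p)/\sqrt B\Big),\\
v_{p,j}(b)&=\tfrac1{\sqrt{2B}}\Big(\sigma_{p,j}(\ell'_p(b^1)),\dots,\sigma_{p,j}(\ell'_p(b^r)),\,\sqrt B\Big).
\end{align*}
They satisfy
\begin{equation}\label{eq:uv}
\inner{u_{p,j},v_{p,j}(b)}=\frac{\sigma_{p,j}(S_p(b)-\beta_p)}{2B}.
\end{equation}
Let $U=(sD)^{-1/2}(u_{p,j}\otimes u_{p,j})_{p,j}$ and $V(b)=(sD)^{-1/2}(v_{p,j}(b)\otimes v_{p,j}(b))_{p,j}$. These also have norm at most one, and
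\[
\inner{U,V(b)}=\frac1{4sB^2}\sum_{p\mid q}\ \frac1D\sum_{j=1}^D\sigma_{p,j}(S_p(b)-\beta_p)^2 .
\]
This vanishes on $A$. Off $A$ it is at least $\delta=1/(4sB^2)$, by \eqref{eq:gap}.

Now set $\Psi(b)=(V(b),1)/\sqrt2$, which depends on neither $a$ nor $A$, and set $w=(-U,\delta/2)/\sqrt2$. Then $\inner{w,\Psi(b)}$ equals $\delta/4>\mu_0$ on $A$ and is at most $-\delta/4$ elsewhere. The last coordinate vector separates the whole set.
\end{proof}

\begin{corollary}\label{cor:weak}
In the setting of Theorem~\ref{thm:cells}, let $(b,y)$ be a random element of $\Z_q^n\times\{\pm1\}$ such that $|\E[y\,\ee(\inner{a,b}/q)]|\ge\eta$ for some $a$. Run a $\mu$-margin learner with $\mu\le\mu_0$ on the examples $(\Psi(b),y)$, with accuracy parameter at most $\eta/(4M)$. With probability at least $2/3$, its output has correlation at least $\eta/(2M)$.
\end{corollary}

\begin{proof}
Since $\ee(\inner{a,b}/q)$ is constant on cells, some cell $A$ has $|\E[y\mathbf 1_A]|\ge\eta/M$. The function $\mathbf 1_A$ is the average of $2\mathbf 1_A-1$ and the constant $1$. Hence one of these two functions, or its negation, has correlation at least $\eta/M$. All four are halfspaces with no point within the margin. The optimal margin error is therefore at most $\frac12-\frac\eta{2M}$.
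\end{proof}

To connect modular inner products with the sigmoid we use, as in \cite{SSS10}, the Chebyshev polynomials $T_k(\cos\varphi)=\cos k\varphi$. A Poisson number of random hyperplanes represents them exactly.

\begin{lemma}\label{lem:poisson}
Let $w,x$ be unit vectors at angle $\varphi$, let $q\ge3$ and $k\ge1$, and put $\nu_k=k\pi/(2\sin(2\pi/q))$. Draw $n$ from the Poisson distribution with mean $\nu_k$, and draw independent standard Gaussian vectors $g_1,\dots,g_n$. Let $a_j=\sgn\inner{g_j,w}$ and $b_j=\sgn\inner{g_j,x}$. Then
\[
\E\,\ee(\inner{a,b}/q)=i^k\,e^{-\frac{k\pi}2\tan\frac\pi q}\,e^{-ik\varphi}.
\]
\end{lemma}

\begin{proof}
The products $a_jb_j$ are independent, and each equals $-1$ with probability $\varphi/\pi$ \cite{GW95}. With $\alpha=2\pi/q$, the expectation is thus
\[
\exp\Big(\nu_k\big[(1-\tfrac\varphi\pi)e^{i\alpha}+\tfrac\varphi\pi e^{-i\alpha}-1\big]\Big)
=\exp\Big(-\nu_k(1-\cos\alpha)+i\,(1-\tfrac{2\varphi}\pi)\,\nu_k\sin\alpha\Big).
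\]
Substitute $\nu_k\sin\alpha=k\pi/2$ and $1-\cos\alpha=\sin\alpha\,\tan(\alpha/2)$.
\end{proof}

The last ingredient is agnostic boosting \cite{Feldman10,KK09}. We include Feldman's argument, in the form that we need.

\begin{lemma}\label{lem:boost}
Let $h^\star$ be an unknown predictor and let $0<\theta\le\epsilon/2$. Suppose that a procedure with training and prediction time $T$ returns, with probability at least $\theta$, a predictor of correlation at least $\theta$, on every distribution for which $\cor(h^\star)\ge\epsilon/2$. Then on every distribution one can find, in time $\mathrm{poly}(T/\theta)$ and with probability at least $2/3$, a predictor $h$ with $\err(h)\le\err(h^\star)+\epsilon$.
\end{lemma}

\begin{proof}
Maintain a predictor $f$, initially zero, and let $h=\sgn f$. Relabel each example with a random sign of mean $(y-f(x))/2$, and write $\cor'$ for correlation with the new labels. Since $f\cdot(h^\star-h)\le0$ pointwise,
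\[
\err(h)-\err(h^\star)\le\tfrac12\E[(y-f)(h^\star-h)]=\cor'(h^\star)+\cor'(-h).
\]
Form a list of candidates from $-h$ and from $O(\theta^{-1}\ln(2/\theta))$ runs of the procedure on the new labels. If $\err(h)>\err(h^\star)+\epsilon$, then with high probability some candidate has $\cor'\ge\theta$.

Estimate $\cor'$ for all candidates to within $\theta/4$. If no estimate reaches $3\theta/4$, output $h$. Otherwise we hold a candidate $g$ with $\cor'(g)\ge\theta/2$, and we replace $f$ by $f+\theta g$, clipped to $[-1,1]$. This lowers $\E(y-f)^2$ by at least $4\theta\cor'(g)-\theta^2\ge\theta^2$. There are therefore at most $\theta^{-2}$ updates. With suitable constants, each round fails with probability at most $\theta^2/6$.
\end{proof}

We can now assemble the proof of the main theorem. In both parts we may assume that $\epsilon$ is small in terms of $L$, and we write $\lambda=\ln(1/\epsilon)$. For $t\ge3$, let $q(t)$ be the shortest product $23\cdot29\cdots P$ of consecutive primes that is at least $t$. By Chebyshev's estimate for primes, it has $s\le P=O(\ln t)$ factors, and clearly $q(t)\le Pt$.

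\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $h^\star(x)=\tanh(2L\inner{w,x})$. By Lemma~\ref{lem:boost}, it is enough to give a procedure with $\theta=e^{-O(\lambda)}$ for distributions on which $\cor(h^\star)\ge\epsilon/2$. Assume $\lambda\ge\ln^2L$. By adding two coordinates, one for $w$ and one for $x$, we can make both of them unit vectors without changing $\inner{w,x}$.

The function $\tanh(2Lz)$ is odd, analytic and bounded by one on $|\mathrm{Im}\,z|\le\pi/(8L)$. Bernstein's estimate \cite[Theorem 8.1]{Trefethen} then gives $\tanh(2Lt)=\sum_{k\ge1}c_kT_k(t)$ on $[-1,1]$, with $|c_k|\le2(1+\frac\pi{8L})^{-k}$. Hence $\sum_k|c_k|\le6L$, and $\sum_{k>N}|c_k|\le\epsilon/4$ for some $N=O(L\lambda)$. It follows that some $k\le N$ satisfies
\[
\big|\E[y\,T_k(\inner{w,x})]\big|\ge\frac{\epsilon}{24L}.
\]
The procedure guesses $k$, and is right with probability at least $1/N$.

Let $q=q(L)$. Draw the hyperplanes of Lemma~\ref{lem:poisson} once, and use them to map every example $x$ to a sign vector $b$. Let $a$ be the sign vector of $w$, and let $Z=\E_{(x,y)}[y\,\ee(\inner{a,b}/q)]$, which is a function of the hyperplanes. Since $T_k(\inner{w,x})$ is the real part of $e^{-ik\varphi}$, the lemma gives
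\[
\E|Z|\ge|\E Z|\ge2\eta,\qquad\text{where}\quad
\eta=\frac\epsilon{48L}\,e^{-\frac{N\pi}2\tan\frac\pi q}=e^{-O(\lambda)}.
\]
The last estimate uses $q\ge L$. As $|Z|\le1$, we have $|Z|\ge\eta$ with probability at least $\eta$.

The number $n$ of hyperplanes satisfies $\Pr[n\ge t]\le e^{2\nu_N-t}$. So, except with probability $\eta/2$,
\[
n\le n_0=2\nu_N+\ln(2/\eta)=O(\lambda L^2\ln L).
\]
The procedure gives up if $n>n_0$. Otherwise, take a power of two $D\in[\lambda/\ln^2L,\,2\lambda/\ln^2L]$ and $r=\lceil CL^2\ln^3L\rceil$, so that $rD\ge n_0$. The parameters of Theorem~\ref{thm:cells} are then
\[
\ln M=O\big(sD\ln(rP)\big)=O(\lambda),\qquad
\mu_0=\frac1{17R^4\,s\,r^2P^4}\ge\frac c{L^4\ln^{11}L}.
\]
Apply Corollary~\ref{cor:weak}. With overall probability at least $\eta/(3N)$, we obtain a predictor of correlation at least $\eta/(2M)$. Both quantities are $e^{-O(\lambda)}$, and the running time is $O((d/\epsilon)^{O(K)})$.
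\end{proof}

The reduction in \cite{SSS10} from the margin to the sigmoid uses $L$ of order $\lambda/\mu$, so it does not preserve exponents. We remove the factor $\lambda$ by deconvolution.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\psi$ be the density of a centered Gaussian with variance $\mu^2/(8\lambda)$. Fix $w\in\X$ and let $h^\star(x)=(\sgn*\psi)(\inner{w,x})$. The Gaussian tail bound gives $\err(h^\star)\le\err_\mu(w)+\epsilon^4$. Extend $\psi$ analytically and define the real function
\[
g(u)=\frac1\mu\int_{-\mu/2}^{\mu/2}\psi(u+iv)\,dv .
\]
We have $|g(u)|\le\psi(u)/\epsilon$. Thus $\int|g|\le1/\epsilon$ and $\int_{|u|>1}|g|\le2\epsilon^3$.

The Fourier transform $\int g(u)e^{i\omega u}du$ equals that of $\psi$ times $\sinh(\mu\omega/2)/(\mu\omega/2)$. This factor is the reciprocal of the Fourier transform of the logistic density $\frac12\frac d{dt}\tanh(\pi t/\mu)$. So $\psi$ is the convolution of $g$ with that density, and
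\[
h^\star(x)=\int g(u)\,\tanh\!\big(\tfrac\pi\mu(\inner{w,x}-u)\big)\,du .
\]
If $\cor(h^\star)\ge\epsilon/2$, then for some $|u|\le1$ the hyperbolic tangent in this integral has correlation at least $\epsilon(\epsilon/2-2\epsilon^3)\ge\epsilon^2/4$ in absolute value. As functions of $(x,1)/\sqrt2$, it and its negation belong to $H_{\rm sig}$ with $L=\pi/\mu$, the weight vectors being $\pm(w,-u)/\sqrt2$. The sigmoid learner, run with accuracy $\epsilon^2/16$, therefore attains correlation $\epsilon^2/8$. Apply Lemma~\ref{lem:boost} and rescale $\epsilon$.
\end{proof}

\section{Hardness}\label{sec:hard}

We now show that the exponent of a margin learner must grow as the margin shrinks. Applying Theorem~\ref{thm:cells} directly gives better bounds than passing through the sigmoid. For fixed $\mu$, all the hard instances have dimension $O(\log(1/\epsilon))$, so the bounds concern the dependence on $\epsilon$ and not on $d$.

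Our first bound is unconditional. A statistical query (SQ) algorithm \cite{Kearns98} sees no examples. It asks for expectations of functions from $\X\times\{\pm1\}$ to $[-1,1]$, and receives them up to an adversarial error $\tau$.

\begin{theorem}\label{thm:sq}
Let $\mu\le c$, and let $\epsilon$ be small enough in terms of $\mu$. Every SQ $\mu$-margin learner that makes $Q$ queries of tolerance $\tau\le\epsilon$ satisfies
\[
(Q+1)/\tau^2\ \ge\ (1/\epsilon)^{c/(\sqrt\mu\,\ln(1/\mu))}.
\]
This holds for a fixed distribution of $x$ that is known to the learner.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:cells} with $q=23$ and with the largest $r$ for which $\mu_0\ge\mu$, so that $r=\Theta(1/\sqrt\mu)$. Let $D$ be the largest power of two with $8M\le1/\epsilon$, and let $n=rD$. Then $D=\Omega(\ln(1/\epsilon)/\ln(1/\mu))$.

For $a\ne0$, let $\D_a$ be the law of $(\Psi(b),y)$, where $b$ is uniform and $\E[y\mid b]=\cos(2\pi\inner{a,b}/q)$. Corollary~\ref{cor:weak} applies with $\eta=1/2$. A successful run on $\D_a$ thus attains correlation at least $1/(4M)>\tau$.

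The rest is the argument of \cite{BFJKMR94}. Fix the learner's coins and answer its queries as if $y$ were an independent fair sign. Under $\D_a$, the error of such an answer is $\E[g(b)\cos(2\pi\inner{a,b}/q)]$ for some $g$ with $|g|\le1$. The correlation of the output has the same form. By Parseval's identity, each of these $Q+1$ quantities exceeds $\tau$ in absolute value for at most $\tau^{-2}$ vectors $a$. For every other $a$, the answers are legal and the learner fails. Averaging over the coins gives $(Q+1)/\tau^2\ge\frac23(23^{rD}-1)$.
\end{proof}

For general algorithms we use two lattice problems. A Gaussian vector $v$ has \emph{width} $\rho$ if its density is proportional to $e^{-\pi\|v\|^2/\rho^2}$. In that case $\E\,\ee(\inner{a,v})=e^{-\pi\rho^2\|a\|^2}$.

In \emph{continuous LWE} (CLWE) \cite{BRST21}, a secret $u$ is drawn uniformly from the sphere of radius $2\sqrt n$ in $\R^n$. We receive independent pairs $(v,z)$, where $v$ has width $1$. We must decide whether $z=\inner{u,v}+e\bmod1$, with fresh noise $e$ of width $1/2$, or $z$ is uniform and independent of $v$.

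\begin{assumption}\label{as:clwe}
For some $c_0>0$, no randomized algorithm with running time $O(2^{c_0n})$ decides CLWE correctly with probability $0.9$.
\end{assumption}

Bruna, Regev, Song and Tang \cite{BRST21} give a polynomial-time quantum reduction to CLWE from approximating the length of the shortest vector of an $n$-dimensional lattice within a factor $\tilde O(n)$. The standard algorithms for both problems take time $2^{\Theta(n)}$. We take this as evidence for the assumption, and do not use it in the proofs.

The second problem is a worst-case one. In the \emph{binary $\gamma$-closest vector problem} we are given a rational matrix $G$ with $n$ columns and a vector $t$. We must distinguish the case that $\|Ga-t\|\le1$ for some $a\in\{0,1\}^n$ from the case that $\|Ga-t\|\ge\gamma$ for all $a\in\Z^n$. This is NP-hard for every constant $\gamma$ \cite{ABSS97}. Both problems reduce to the following test.

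\begin{lemma}\label{lem:test}
Fix an integer $r\ge3$, and suppose that there is a $\mu$-margin learner with exponent $K$ for some $\mu\le c/(r^2\ln^5r)$. For $n\ge r$ and $0<\eta<1$, there are a number $\theta=\eta\,e^{-O(n\ln^2r/r)}$ and a test with running time $O(\theta^{-CK})$ that behaves as follows on samples $(x,y)\in(\R/\Z)^n\times\{\pm1\}$, with probability at least $0.99$.
\begin{itemize}
\item It accepts if $|\E[y\,\ee(\inner{a,x})]|\ge\eta$ for some $a\in\Z^n$ with $\max_j|a_j|\le r$.
\item It rejects if every predictor has correlation at most $\theta/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $q=q(r^2)$, and let $D$ be the least power of two with $rD\ge n$. Then $\mu_0\ge\mu$ and $\ln M=O(n\ln^2r/r)$.

Draw $\xi$ uniformly from $[0,1)^n$, and map every sample to $b=\lfloor qx+\xi\rfloor\bmod q$. Modulo $q$ we have $b-\xi=qx-\zeta$, where $\zeta$ is uniform on $[0,1)^n$ and independent of $(x,y)$. Let $Z(\xi)=\E_{(x,y)}[y\,\ee(\inner{a,b}/q)]$. In the first case of the lemma,
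\[
\E_\xi|Z(\xi)|\ge\Big|\E_\xi\big[\ee(-\inner{a,\xi}/q)\,Z(\xi)\big]\Big|
\ge\eta\prod_{j=1}^n\big|\E\,\ee(a_j\zeta_j/q)\big|
\ge\eta\Big(\frac{\sin(\pi/r)}{\pi/r}\Big)^n\ge2\eta',
\]
where $\eta'=\eta e^{-n/r}/2$. So $|Z(\xi)|\ge\eta'$ with probability at least $\eta'$. When this happens, Corollary~\ref{cor:weak} yields, with probability $2/3$, a predictor of correlation at least $\theta=\eta'/(2M)$.

Repeat this $O(1/\eta')$ times with independent $\xi$. Estimate the correlation of every output to within $\theta/5$ on fresh samples, and accept if some estimate exceeds $3\theta/4$.
\end{proof}

\begin{theorem}\label{thm:lattice}
Let $\mu\le c$, and suppose that there is a $\mu$-margin learner with exponent $K$. Then CLWE and the binary $\mu^{-1/2}$-closest vector problem can both be solved by randomized algorithms in time
\[
\exp\big(CK\sqrt\mu\,\ln^5(1/\mu)\,n\big),
\]
up to a factor polynomial in the size of the instance. In particular, Assumption~\ref{as:clwe} implies
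\[
K=\Omega\Big(\frac1{\sqrt\mu\,\ln^5(1/\mu)}\Big).
\]
\end{theorem}

\begin{proof}
Take $r=\lfloor c/(\sqrt\mu\ln^{5/2}(1/\mu))\rfloor$ and $n\ge r$. For each problem we apply Lemma~\ref{lem:test} with $\eta=e^{-O(n/r)}$, which gives the stated time.

For CLWE, let $m=\lfloor\sqrt r\rfloor$. Given $(v,z)$, set $x=v/m\bmod1$, and draw a sign $y$ with mean $\cos2\pi z$. If $z$ is uniform, every predictor has correlation zero. Otherwise, for every $a\in\Z^n$,
\[
\E[y\,\ee(\inner{a,x})]=\tfrac12e^{-\pi/4}\big(e^{-\pi\|a/m-u\|^2}+e^{-\pi\|a/m+u\|^2}\big).
\]
Let $a_j$ be the integer nearest to $mu_j$ if $|u_j|\le m$, and zero otherwise. Then $|a_j|\le r$ and
\[
\|a/m-u\|^2\le\frac1{m^2}\Big(\frac n4+\sum_ju_j^4\Big).
\]
Since $\E\sum_ju_j^4\le48n$, this is $O(n/r)$ with probability $0.99$ over the secret. The test then accepts.

For the closest vector problem, draw $v$ of width $\sqrt{n/r}$ and $v'$ of width $1/\sqrt r$. Set $x=G^{\top}v+v'\bmod1$, and draw a sign $y$ with mean $\cos2\pi\inner{t,v}$. For $a\in\Z^n$,
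\[
\E[y\,\ee(\inner{a,x})]=\tfrac12e^{-\pi\|a\|^2/r}\big(e^{-\pi n\|Ga-t\|^2/r}+e^{-\pi n\|Ga+t\|^2/r}\big).
\]
In the close case, this is at least $\frac12e^{-2\pi n/r}$ for some $a\in\{0,1\}^n$. In the far case, $\|Ga\pm t\|\ge\mu^{-1/2}\ge r$ for all $a$. By Cauchy--Schwarz and Parseval's identity on the torus, every predictor $h$ then satisfies
\[
\cor(h)^2\le e^{-2\pi nr}\sum_{a\in\Z^n}e^{-2\pi\|a\|^2/r}\le e^{-2\pi nr}(1+\sqrt r)^n\le e^{-2n}.
\]
As $r$ exceeds a large absolute constant, $e^{-n}\le\theta/2$, and the test rejects.
\end{proof}

Independently of Assumption~\ref{as:clwe}, a margin learner with an absolute exponent would therefore solve the binary $\gamma$-closest vector problem in time $2^{n/\gamma^{1-o(1)}}$. We know of no algorithm for this problem whose exponent decays like any power of $\gamma$.

A third way to make halfspaces learnable is to fix the dimension. In $\R^d$, exhaustive empirical risk minimization takes time $(d/\epsilon)^{O(d)}$. Keeping only one embedding of the number field shows that improper learning cannot do much better.

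\begin{corollary}\label{cor:dim}
Under Assumption~\ref{as:clwe}, an algorithm that agnostically learns halfspaces in $\R^d$ with the zero-one loss in time $O(\epsilon^{-K})$ must have $K=\Omega(d/\ln d)$.
\end{corollary}

\begin{proof}
Let $r=d-1$, which we may assume is large. Repeat the proof of Lemma~\ref{lem:test} with a single prime $q=p\in[r^2,2r^2]$, so that $\ln M=O(n\ln r/r)$. Replace $\Psi(b)$ by the vector $v_{p,1}(b)\in\R^d$ from the proof of Theorem~\ref{thm:cells}. Since $\sigma_{p,1}$ is injective, \eqref{eq:uv} shows that a cell $A$ is exactly the zero set of $\inner{u_{p,1},v_{p,1}(b)}$. So $\mathbf 1_A$ is the average of the two halfspaces $\sgn\inner{\pm u_{p,1},v_{p,1}(b)}$. The conclusion of Corollary~\ref{cor:weak} follows if we run the learner on both $y$ and $-y$, negating its output in the second run. The reduction from CLWE now takes time $e^{O(Kn\ln r/r)}$.
\end{proof}

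\section{Related work}\label{sec:related}

Improper agnostic learning of halfspaces is known to be hard under lattice assumptions \cite{KS06,SSS10,Tiegel23,DKR23}, and under assumptions on noisy parities and random constraints \cite{KKMS05,Daniely16}. In these results the margin tends to zero as the instance grows. As far as we know, none of them excludes time $f(\mu)\,\mathrm{poly}(1/\epsilon)$ for an arbitrary $f$. We borrow from Klivans and Sherstov \cite{KS06} the idea of describing a modular inner product by quadratic threshold functions. Our passage from many halfspaces to one follows \cite[Lemma 3]{SSS10}. For fixed dimension, Munteanu, Omlor and Phillips \cite{MOP26} give conditional lower bounds for finding a nearly optimal halfspace, whereas Corollary~\ref{cor:dim} allows any predictor.

\subsection{Margin analysis}

Ben-David and Simon \cite{BDS00} gave a proper margin learner with exponent $\tilde O(1/\mu^2)$, and improper learning lowers this to $O(1/\mu)$ \cite{SSS09}. Faster algorithms exist when the benchmark is multiplied by a factor larger than one \cite{BSS12}, and Daniely, Linial and Shalev-Shwartz \cite{DLS14} bound what kernel methods can achieve in that setting.

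The closest result to ours is in \cite{DKM19}. It gives an algorithm with error $(1+\delta)\inf_w\err_\mu(w)+\epsilon$ and running time $\mathrm{poly}(d/\epsilon)\,2^{\tilde O(1/(\delta\mu^2))}$. It also shows, by a reduction from $k$-Clique, that a proper learner with $\delta=0$ is unlikely to run in time $f(\mu)\,\mathrm{poly}(d/\epsilon)$. That reduction relies on the output being a halfspace. Theorems~\ref{thm:sq} and~\ref{thm:lattice} place no restriction on the output, and they give a polynomial rate of growth for the exponent.

\subsection{Encodings of Inner Products}

Splitting an inner product into blocks and multiplying their encodings is the idea behind the Merlin--Arthur protocol of Aaronson and Wigderson \cite{AW09}. Rubinstein \cite{Rubinstein18} removed a logarithmic loss from it with algebraic geometry codes. Our cells play the role of Merlin's messages. Over a finite field, the verifier must test a modular sum of $r$ products, and the resulting margin is exponentially small in $r$. Over a number field the test becomes a sum of real squares, and the margin is about $r^{-2}$. This is what makes the relations in Theorem~\ref{thm:main} polynomial.

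The fields come from the theorem of Golod and Shafarevich \cite{GS64}. Such towers have been used for codes \cite{Lenstra86,Guruswami03}, for lattice reductions \cite{PR07}, and in the disproof of the unit distance conjecture \cite{Unit26}, which suggested their use here. Passing from a comparator to a single character and then boosting is also the approach of Esfandiari and Hajiaghayi \cite{EH26}, who use it to obtain subexponential algorithms on the cube.

\section{Discussion}\label{sec:disc}

We have shown that the margin and sigmoid relaxations of the zero-one loss are computationally equivalent, and that under Assumption~\ref{as:clwe} neither admits an exponent independent of its parameter. This separates both of them from the erf relaxation, and from the margin problem with any approximation factor larger than one.

The main open question is the true exponent at margin $\mu$. A better partition cannot settle it. For constant $q$, Theorem~\ref{thm:cells} uses $\exp(O(n\sqrt\mu\ln(1/\mu)))$ cells, and Appendix~\ref{app:opt} shows that every feature map needs $\exp(\Omega(n\sqrt\mu))$. So either there is a learner whose exponent is well below $1/\mu$, or the hardest distributions look quite different from ours.

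It would also be interesting to improve the relation $\mu=L^{-4-o(1)}$ in Theorem~\ref{thm:main}(a). Finally, the constants inherited from the class field tower are very large, so our lower bounds are asymptotic and say nothing about the margins used in practice.

\appendix

\section{Proof of Lemma~\ref{lem:lift}}\label{app:fields}

We use the following consequence of the Golod--Shafarevich theorem \cite{GS64,Roquette67}: if at least eight primes ramify in a real quadratic field, then its maximal $2$-extension that is unramified at all places, including the infinite ones, has infinite degree.

Apply this to $F_1=\mathbb Q(\sqrt{2\cdot3\cdot5\cdot7\cdot11\cdot13\cdot17\cdot19})$. An infinite pro-$2$ group has an infinite chain of open subgroups, each of index two in the previous one. We thus obtain totally real fields
\[
\mathbb Q=F_0\subset F_1\subset F_2\subset\cdots,\qquad [F_i:\mathbb Q]=2^i .
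\]
Let $\Delta$ be the square root of the discriminant of $F_1$. For $i\ge1$ the field $F_i$ is unramified over $F_1$, so its discriminant is $\Delta^{2^i}$. This number has no prime factor above $19$.

We first show that the integers of these fields are uniformly dense.

\begin{lemma}\label{lem:cover}
Let $F$ be totally real, of degree $D$ and discriminant at most $\Delta^D$. Every point of $\R^D$ is within $\ell_\infty$-distance $R=2\Delta^{5/4}$ of the lattice $\Lambda=\{(\sigma_1(\beta),\dots,\sigma_D(\beta)):\beta\in\Oo_F\}$.
\end{lemma}

\begin{proof}
The covolume $V$ of $\Lambda$ is at most $\Delta^{D/2}$. The dual lattice $\Lambda^*$ is the image of the codifferent, a fractional ideal whose norm is the reciprocal of the discriminant. Every nonzero $y\in\Lambda^*$ therefore has $\prod_j|y_j|\ge\Delta^{-D}$. Let $T=\Delta^{5/4}$, and consider the Fourier pair
\[
f(x)=\prod_{j=1}^D\frac{\max\{0,1-|x_j|/T\}}T,\qquad
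\hat f(y)=\prod_{j=1}^D\Big(\frac{\sin\pi Ty_j}{\pi Ty_j}\Big)^2 .
\]
For nonzero $y\in\Lambda^*$ we get $0\le\hat f(y)\le(\Delta/(\pi T))^{2D}$.

The periodizations of $f$ and of $f*f$ are continuous and have nonnegative Fourier coefficients, so Poisson summation applies to both. Together with \eqref{eq:count}, it gives
\[
\sum_{y\in\Lambda^*}\hat f(y)=V\sum_{x\in\Lambda}f(x)\le V\Big(\frac{2T+1}T\Big)^D\le(3\sqrt\Delta)^D .
\]
Hence for every $z\in\R^D$,
\[
V\sum_{x\in\Lambda}(f*f)(z-x)=\sum_{y\in\Lambda^*}\hat f(y)^2\,\ee(\inner{y,z})
\ge1-\Big(\frac\Delta{\pi T}\Big)^{2D}(3\sqrt\Delta)^D=1-\Big(\frac3{\pi^2}\Big)^D>0 .
\]
The lemma follows because $f*f$ is supported on $[-2T,2T]^D$.
\end{proof}

\paragraph{Existence.}
Let $F$ be the field of degree $D$ in the tower. As $p$ does not divide its discriminant, the form $\Tr(\beta\beta')$ is nondegenerate on the $D$-dimensional $\F_p$-space $\Oo_F/p\Oo_F$. Choose a basis and its dual basis. Let $\ell(a)$ represent the class with coordinates $a$ in the first, and let $\ell'(b)$ represent the class with coordinates $b$ in the second. The required congruence holds for any choice of representatives.

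To make them small, take any representative $\beta$. Lemma~\ref{lem:cover} gives $\beta'\in\Oo_F$ with $\|\beta/p-\beta'\|_\infty\le R$. Then $\beta-p\beta'$ lies in the same class, and $\|\beta-p\beta'\|_\infty\le Rp$.

\paragraph{Computation.}
We show that an exhaustive search is fast enough. The first step is to bound the generators of the tower. Take two embeddings $\sigma\ne\sigma'$ of $F_{i+1}$ that agree on $F_i$. Apply Lemma~\ref{lem:cover} to the point with coordinate $3R$ at $\sigma$ and zero elsewhere. We get an integer $\beta$ with $\|\beta\|_\infty\le4R$ and $\sigma(\beta)\ne\sigma'(\beta)$. Let $\bar\beta$ be its conjugate over $F_i$, and let $\alpha_i=(\beta-\bar\beta)^2$. Then
\[
F_{i+1}=F_i(\sqrt{\alpha_i}),\qquad \alpha_i\in\Oo_{F_i}\text{ is a totally positive non-square},\qquad\|\alpha_i\|_\infty\le64R^2 .
\]
By \eqref{eq:count}, at most $\prod_{2^i<D}(128R^2+1)^{2^i}=2^{O(D)}$ chains of this form end in degree $D$.

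In any such chain we can list the small integers recursively. An integer $\beta$ of $F_{i+1}$ with $\|\beta\|_\infty\le B$ equals $(t+t'/\sqrt{\alpha_i})/2$, where $t=\beta+\bar\beta$ and $t'=(\beta-\bar\beta)\sqrt{\alpha_i}$ are integers of $F_i$ with $\|t\|_\infty,\|t'\|_\infty\le16RB$. We try all such pairs, and test integrality by means of the characteristic polynomial. At depth $j\ge1$ of the recursion, the number of pairs is at most
\[
\big(2(16R)^jB+1\big)^{2D/2^j}\le(48RB)^D\qquad(B\ge1).
\]
Each level multiplies bit lengths by at most $\mathrm{poly}(D)$, so exact arithmetic costs $2^{O(\ln^2D)}\mathrm{poly}(\ln2B)$ per operation. The lists also let us enumerate the candidates for $\alpha_i$ and discard the squares, since a square root would satisfy $\|\cdot\|_\infty\le8R$.

For each chain, list the integers of the top field with $\|\beta\|_\infty\le Rp$, and form the symmetric matrix with entries $\Tr(\beta\beta')\bmod p$. Stop when this matrix has rank $D$ over $\F_p$ and $p^D$ distinct rows. By the existence argument, this happens for at least one chain. Factor the matrix as $XY^\top$, where $X$ and $Y$ have $D$ columns. It has $p^D$ distinct rows and $p^D$ distinct columns, so every vector of $\F_p^D$ occurs as a row of $X$ and as a row of $Y$. Let $\ell(a)$ be an integer whose row in $X$ is $a$, and let $\ell'(b)$ be one whose row in $Y$ is $b$. These maps have the required properties, and the total time is $p^{O(D)}$. \qed

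\section{The Number of Cells}\label{app:opt}

The following lemma shows that Theorem~\ref{thm:cells} is optimal up to a logarithmic factor in the exponent. Its proof combines the Chebyshev construction of Klivans and Servedio \cite{KS08} with Forster's bound on margins \cite{Forster02}.

\begin{lemma}
Let $q=23$, and let $\Psi$ be any map from $\Z_q^n$ to a unit ball. Suppose that for every $a$, the set $\{b:\inner{a,b}=0\}$ is a union of at most $M$ sets that are $\mu$-separated. Then $\ln(2M)=\Omega(n\sqrt\mu)$.
\end{lemma}

\begin{proof}
Since $T_k(1+\mu)\ge\frac12(1+\sqrt{2\mu})^k$, we have $T_k(1+\mu)^2\ge3M$ for some $k=O(\ln(2M)/\sqrt\mu)$. Let
\[
W(a,b)=\sum_wT_k\big(1+\inner{w,\Psi(b)}\big)^2-2M,
\]
where the sum runs over the separating vectors for $a$. Then $W\ge M$ when $\inner{a,b}=0$, and $W\le-M$ otherwise.

The coefficients of $T_k(1+t)^2$ have absolute sum $e^{O(k)}$. Expanding in tensor powers, $W(a,b)$ is the inner product of a vector of norm at most $Me^{O(k)}$ that depends on $a$ with a vector of norm at most one that depends on $b$.

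The matrix $A(a,b)=\mathbf 1[\inner{a,b}=0]-\frac1q=\frac1q\sum_{j=1}^{q-1}\ee(j\inner{a,b}/q)$ has the same signs as $W$, and its spectral norm is at most $q^{n/2}$. For uniform $a$ and $b$ it follows that
\[
M/q\le\E[A(a,b)W(a,b)]\le Me^{O(k)}q^{-n/2},
\]
and so $k=\Omega(n)$.
\end{proof}

\end{document}
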